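\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}

\begin{document}

\title{The Classical Frank-Wolfe Induction Already Adapts\\ to Error Bound Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a strongly convex set, a H\"olderian error bound with exponent $\theta$ speeds up the Frank-Wolfe (FW) method. Xu and Yang (2018) proved the rate $O(1/t^{1/(1-\theta)})$ for $\theta<1$ and a linear rate for $\theta=1$. This note gives a simpler proof of their theorem, for every norm, both step size rules and all of their constants. We show that the recursion behind the classical $O(1/t)$ rate remains true when the squared diameter is replaced by a constant times the distance to the optimal set. The classical induction then finishes the proof. It needs no lower bound on the gradient norm, no distinction between full and partial steps, no burn-in phase and no auxiliary lemma on sequences.
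\end{abstract}

\section{Introduction}
This note concerns the problem
\begin{align}\label{eqn:opt}
f_*=\min_{\x\in\Omega}f(\x),
\end{align}
where $\Omega$ is a nonempty compact convex subset of a finite-dimensional space $\mathbf E$ with an arbitrary norm $\|\cdot\|$. Write $D$ for the diameter of $\Omega$ and $\Omega_*$ for the set of minimizers. The objective is convex and differentiable, and for some $L_f>0$ it satisfies $f(\y)\le f(\x)+\nabla f(\x)^\top(\y-\x)+\frac{L_f}{2}\|\y-\x\|^2$ on $\Omega$. Our aim is a simple proof that the FW method adapts to an error bound when $\Omega$ is strongly convex. This section recalls the method, the earlier proofs and the definitions. Section~\ref{sec:main} contains the proof.

The FW method \citep{fw56} converges at the rate $O(1/t)$ on any compact convex set (see \citealp{jaggi13}). On a strongly convex set, the rate is linear if the gradient stays away from zero \citep{lp66,dr70,dunn79}, and it is $O(1/t^2)$ if $f$ is strongly convex \citep{gh15}. The latter rate is tight \citep{halbey26}. \citet{xy18} obtained a rate for every error bound exponent. Later work extended their result to uniformly convex sets \citep{kdp21}, affine invariant growth properties \citep{pena23} and local assumptions \citep{pokutta26}.

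These proofs follow the plan of \citet{gh15}. They bound the dual norm of the gradient from below and combine this with the curvature of $\Omega$. They then optimize the step size, which may or may not be clipped at $1$. For $h_t=f(\x_t)-f_*$, the outcome is a recursion with two branches, such as
\[
h_{t+1}\le h_t\max\{1/2,\;1-Mh_t^{1-\theta}\},
\]
which has to be solved separately. \citet{xy18} use an induction with three cases and a logarithmic inequality. \citet{kdp21} use a separate lemma on sequences, as does the survey of \citet[Lemma~2.21]{braun22}. \citet{pena23} divides the run into two phases and applies a lemma of \citet{bly14} to the second. \citet{pokutta26} discards a burn-in phase and telescopes a negative power of $h_t$, which gives a bound on the tail. The proof below never forms the two-branch recursion.

\begin{algorithm}[t]
\caption{Frank-Wolfe Method}\label{alg:fw}
\begin{algorithmic}
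\STATE Start from any $\x_0\in\Omega$
\FOR{$t=0,1,\ldots$}
\STATE Pick $\y_t\in\arg\min_{\y\in\Omega}\nabla f(\x_t)^\top\y$
\STATE Option I: let $\eta_t$ minimize $f(\x_t+\eta(\y_t-\x_t))$ over $\eta\in[0,1]$
\STATE Option II: let $\eta_t$ minimize $\eta\nabla f(\x_t)^\top(\y_t-\x_t)+\frac{\eta^2L_f}{2}\|\y_t-\x_t\|^2$ over $\eta\in[0,1]$
\STATE Move to $\x_{t+1}=\x_t+\eta_t(\y_t-\x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fw} states the method. Put $g_t=\nabla f(\x_t)^\top(\x_t-\y_t)$ and $d_t=\|\y_t-\x_t\|$. Convexity and the choice of $\y_t$ give
\begin{align}\label{eqn:gap}
h_t\le\nabla f(\x_t)^\top(\x_t-\x_*)\le g_t\qquad\text{for all }\x_*\in\Omega_*.
\end{align}
Under either option, smoothness and the choice of $\eta_t$ give
\begin{align}\label{eqn:descent}
h_{t+1}\le h_t-\eta g_t+\frac{L_f}{2}\eta^2d_t^2\qquad\text{for all }\eta\in[0,1].
\end{align}
The classical analysis deduces $h_{t+1}\le(1-\eta)h_t+\frac{L_f}{2}\eta^2D^2$ and runs an induction with $\eta$ of order $1/t$. We will do the same, after using the next two conditions to replace $D^2$.

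\begin{definition}[H\"olderian error bound (HEB)]\label{def:heb}
Let $\theta\in[0,1]$ and $c>0$. Problem~\eqref{eqn:opt} satisfies HEB with parameters $(\theta,c)$ if, with the convention $0^0=1$,
\[
\operatorname{dist}(\x,\Omega_*):=\min_{\w\in\Omega_*}\|\x-\w\|\le c\,(f(\x)-f_*)^\theta\qquad\text{for all }\x\in\Omega.
\]
\end{definition}

\begin{definition}[Strongly convex set]\label{def:sc}
Let $\alpha>0$. We call $\Omega$ $\alpha$-strongly convex if it contains
\[
\gamma\x+(1-\gamma)\y+\gamma(1-\gamma)\frac{\alpha}{2}\|\x-\y\|^2\z
\]
whenever $\x,\y\in\Omega$, $\gamma\in[0,1]$ and $\|\z\|=1$.
\end{definition}

\section{Adaptive Convergence from a Single Recursion}\label{sec:main}
The idea is to use only the fraction $h_t/g_t$ of the segment from $\x_t$ to $\y_t$. Along this part, the linear model of $f$ already drops by $h_t$, which is all that the classical argument needs. Strong convexity forces this part to be short. The shortening takes place only in the analysis.

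\begin{lemma}\label{lem:main}
If $\Omega$ is $\alpha$-strongly convex, then for all $t\ge0$ and $\eta\in[0,1]$,
\[
h_{t+1}\le(1-\eta)h_t+\frac{2L_f}{\alpha}\,\eta^2\operatorname{dist}(\x_t,\Omega_*).
\]
\end{lemma}
\begin{proof}
Since $h_{t+1}\le h_t$ by \eqref{eqn:descent}, we may assume $h_t>0$. Let $\x_*$ be a minimizer nearest to $\x_t$, let $r=\|\x_*-\x_t\|>0$, and let $\lambda=h_t/g_t\in(0,1]$. Push the midpoint of the segment in the direction $\x_*-\x_t$:
\[
\w=\frac{\x_t+\y_t}{2}+\frac{\alpha d_t^2}{8}\cdot\frac{\x_*-\x_t}{r}.
\]
Then $\w\in\Omega$ by Definition~\ref{def:sc}, so the choice of $\y_t$ and \eqref{eqn:gap} give
\begin{align}\label{eqn:mid}
g_t\ge\nabla f(\x_t)^\top(\x_t-\w)\ge\frac{g_t}{2}+\frac{\alpha d_t^2h_t}{8r}.
\end{align}
Hence $(\lambda d_t)^2\le\lambda d_t^2\le4r/\alpha$. Now apply \eqref{eqn:descent} with $\lambda\eta$ in place of $\eta$, and use $\lambda g_t=h_t$.
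\end{proof}

\noindent{\bf Remark.} Testing $\y_t$ against a displaced midpoint comes from \citet[Lemma~1]{gh15}, who displace it in the direction of steepest descent. Inequality~\eqref{eqn:mid} is also known. Versions of it, derived through the gradient norm, are Lemma~2.9 of \citet{kdp21} and (3.1) of \citet{pokutta26}, and the weak growth property of \citet{pena23} abstracts it. Stopping where the linear model reaches $f_*$ is the idea behind the step size of \citet{polyak69}. On polytopes, \citet{gh13} replace the diameter by a local radius, but they change the oracle to do so. What this note adds is the comparison step $\lambda\eta$, which turns \eqref{eqn:mid} into a recursion of the classical form for the unmodified method.

\medskip
The main theorem now follows by the usual induction.

\begin{thm}\label{thm:main}
Let $\Omega$ be $\alpha$-strongly convex, let HEB hold with parameters $(\theta,c)$, and put $M=\frac{\alpha}{8cL_f}$. Under either option, Algorithm~\ref{alg:fw} satisfies, for all $t\ge1$,
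\[
f(\x_t)-f_*\le
\begin{cases}
\dfrac{C}{(t+k)^{p}}&\text{if }\theta\in[0,1),\\[2.5ex]
\rho^t\,(f(\x_0)-f_*)&\text{if }\theta=1.
\end{cases}
\]
Here $\rho=\max\{\frac12,1-M\}$. For $\theta<1$ we put $p=\frac1{1-\theta}$, and $k$ and $C$ are any numbers with
\begin{align}\label{eqn:const}
k\ge2p-1,\qquad C\ge\max\left\{\frac{L_fD^2(1+k)^p}{2},\ \Big(\frac pM\Big)^p\right\}.
\end{align}
\end{thm}

\noindent{\bf Remark.} This contains Theorem~1 of \citet{xy18}, which has the same conclusion and the same $\rho$, but requires
\[
k\ge\max\left\{\frac{2-2^{1-\theta}}{2^{1-\theta}-1},\,C'\right\},\qquad
C\ge\max\left\{\frac{L_fD^2(1+k)^p}{2},\ 2\Big(\frac{C'}M\Big)^p\right\},
\]
where $1/C'=1-\theta-\theta(2^{1-\theta}-1)$. Indeed, the inequality $2^s\le1+s$ at $s=\theta$ and $s=1-\theta$ gives $\frac2{1+\theta}\le2^{1-\theta}\le2-\theta$. Therefore $(1-\theta)^2\le1/C'\le\frac{1-\theta}{1+\theta}$. So $C'\ge2p-1\ge p$, and their conditions imply \eqref{eqn:const}.

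\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substituting HEB into Lemma~\ref{lem:main} gives
\begin{align}\label{eqn:rec}
h_{t+1}\le(1-\eta)h_t+\frac{\eta^2}{4M}h_t^\theta\qquad\text{for all }\eta\in[0,1].
\end{align}
If $\theta=1$, take $\eta=\min\{1,2M\}$ to get $h_{t+1}\le(1-\eta/2)h_t=\rho h_t$.

Let $\theta<1$. By \eqref{eqn:gap} and \eqref{eqn:descent} with $\eta=1$, we have $h_1\le L_fD^2/2\le C/(1+k)^p$. Suppose that $h_t\le b:=C/n^p$ for some $t\ge1$, where $n=t+k$. Take $\eta=2p/n$. By \eqref{eqn:const}, $\eta\le1$ and $\eta\le2MC^{1/p}/n=2Mb^{1-\theta}$. Both terms on the right of \eqref{eqn:rec} are nondecreasing in $h_t$, so
\[
h_{t+1}\le(1-\eta)b+\frac{\eta^2}{4M}b^\theta
\le\Big(1-\frac\eta2\Big)b
=\Big(1-\frac pn\Big)\frac C{n^p}
\le\frac{C}{(n+1)^p}.
\]
The last step is Bernoulli's inequality $1-p/n\le(1+1/n)^{-p}$.
\end{proof}

\section{Examples}
We close with two more known results that follow from the same recursion. Neither is needed for Theorem~\ref{thm:main}. Write $r_t=\operatorname{dist}(\x_t,\Omega_*)$.

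\medskip\noindent{\bf Uniformly convex sets.} Let $q\ge2$ and $a>0$. In place of strong convexity, assume that $\frac{\x+\y}2+a\|\x-\y\|^q\z\in\Omega$ for all $\x,\y\in\Omega$ and all unit vectors $\z$. Then \eqref{eqn:mid} holds with $ad_t^q$ in place of $\alpha d_t^2/8$, so $(\lambda d_t)^q\le\lambda d_t^q\le r_t/(2a)$. Under HEB, the comparison step $\lambda\eta$ gives
\[
h_{t+1}\le(1-\eta)h_t+\frac{L_f}2\Big(\frac c{2a}\Big)^{2/q}\eta^2h_t^{2\theta/q}.
\]
This is \eqref{eqn:rec} with exponent $2\theta/q$ and another value of $M$. For $2\theta<q$, the same induction yields the rate $O(1/t^{1/(1-2\theta/q)})$ of \citet{kdp21}.

\medskip\noindent{\bf No error bound.} Let $\Omega$ be $\alpha$-strongly convex, and assume no growth condition on $f$. Take $\eta=2/(t+2)$ in Lemma~\ref{lem:main} and multiply by $(t+1)(t+2)$. This gives $(t+1)(t+2)h_{t+1}\le t(t+1)h_t+8L_fr_t/\alpha$, which telescopes to
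\[
h_T\le\frac{8L_f}{\alpha(T+1)}\cdot\frac1T\sum_{t=0}^{T-1}r_t\qquad\text{for all }T\ge1.
\]
Since $r_t\le D$, we get $h_T\to0$. Compactness of $\Omega$ and continuity of $f$ then give $r_t\to0$. So the average tends to zero, and $h_T=o(1/T)$. This is the strongly convex case of \citet[Corollary~3.8]{pokutta26}.

\end{document}
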